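# Simple Proofs Can Be Hard to Find: Universality of Performance Estimation Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A worst-case bound for a first-order method usually has many proofs. In performance estimation, these proofs are the feasible points of a semidefinite program, and recent work searches among them for one with few inequalities or few residual squares. These programs have a great deal of structure, so one may hope that the search is tractable.

We show that, over general fixed-step methods, the structure does not help. Every nonempty bounded rational spectrahedron is affinely isomorphic to the set of *all* interpolation certificates of a tight bound for some rational fixed-step method. The isomorphism preserves sparsity and rank, up to explicit weights and offsets. This holds for the function-value criterion on smooth convex functions and for the distance criterion on smooth strongly convex functions.

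In both settings, the least number of inequalities in a proof for an $N$-step method is NP-hard to approximate within a factor $2^{(\log N)^{1-\varepsilon}}$, even if the target rate is relaxed by any constant factor. At the tight rate, minimizing the number of squares is complete for the existential theory of the reals, and all certificates may require a prescribed real algebraic number or exponentially many digits.

## 1 Introduction

Computer-aided worst-case analysis separates knowing that a bound is true from understanding why. A performance estimation problem (PEP) [2, 3] settles the first question by producing a Lagrangian dual certificate. For the second, one wants a certificate that a person can read.

Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut and Taylor [1] made this an optimization problem: among the certificates of a target rate, minimize the number of active hypotheses or of residual terms. They solve small instances by enumeration and larger ones by heuristics, and they point out that related sparse optimization problems are NP-hard.

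That analogy does not settle the difficulty of their problem, because the dual of a PEP is a very special semidefinite program (SDP). Its multipliers form a flow, each hypothesis involves only two points, and each point depends only on earlier gradients. This paper determines which bounded certificate sets are compatible with this structure. Up to affine isomorphism, all bounded rational spectrahedra are.

We consider minimizing $f\in\mathcal F_{\mu,L}$, the class of $L$-smooth $\mu$-strongly convex functions on $\mathbb R^d$, with $d$ arbitrary. After rescaling, $L=1$. A *fixed-step method* with horizon $N$ is

$$
x_k=x_0-\sum_{i<k}\gamma_{k,i}\nabla f(x_i),\qquad k=1,\dots,N.
$$

It is *rational* if all $\gamma_{k,i}$ are. We study bounds $\mathcal P\le\rho\|x_0-x_\star\|^2$ in two settings.

- **(C)** Here $\mu=0$, $\mathcal P=f(x_N)-f_\star$, and $\rho_0\triangleq1/6$.
- **(SC)** Here $\mu\in(0,1)$ and $\gamma\in(2/(1+\mu),2)$ are fixed rationals, $\mathcal P=\|x_N-x_\star\|^2$, and $\rho_0\triangleq(\gamma-1)^2$.

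In each case $\rho_0$ is the classical tight rate of one gradient step, with stepsize $1$ or $\gamma$. The three theorems and the corollary below hold in both settings.

**Contributions.** **(i)** We realize every nonempty bounded rational spectrahedron as the full set of certificates of the tight rate $\rho_0$ for a rational method, with exact formulas for both complexity measures (Theorem 1). **(ii)** We show that hypothesis complexity is NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$, even when a tight certificate is supplied and the target is relaxed to any fixed constant (Theorem 2). **(iii)** We show that residual complexity at the tight rate is $\exists\mathbb R$-complete, and remains hard with additive error $N^{1-\varepsilon}$ (Theorem 3). **(iv)** We show that checking a rate exactly is equivalent to general semidefinite feasibility, and that certificates of a rational tight rate need not be expressible by radicals or with polynomially many digits (Corollary 1).

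**Related work and scope.** The proof format comes from [2, 3, 4], and the complexity measures come from [1]. Recent tools convert certificates into symbolic or formal proofs [5, 6, 7]. For minimax optimal methods, the structure of certificates is studied in [8, 9]. We know of no earlier universality or hardness theorem for the simplification of PEP certificates.

For unstructured systems, hardness of sparsity and rank minimization is known [10, 11, 12]. Theorem 1 is in the spirit of the universality theorems of Mnëv [13] and of De Loera and Onn [14]. Theorem 2 follows Alekhnovich, Buss, Moran and Pitassi [15] in reducing from monotone satisfying assignments to proof size. Irrational and exponentially long certificates are known for polynomial sums of squares [18, 19]. Our construction borrows the viewpoint of stresses on bipartite frameworks [21], and its last step is a gradient step with relative error, as in [22].

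The methods constructed here are designed to encode a given SDP. The results limit general-purpose simplification procedures. They do not assert hardness for a particular family such as gradient descent.

**Organization.** Section 2 defines certificates and states the universality theorem. Section 3 encodes a matrix inequality in gradient queries, and Section 4 completes the proof in setting (C). Section 5 derives the consequences. Appendix A proves a perturbation lemma, Appendix B treats setting (SC), and Appendix C proves Corollary 1.

**Notation.** Put $z=x_0-x_\star$, $g_i=\nabla f(x_i)$, $f_i=f(x_i)$ and $g_\star=0$. A *quadratic form* in vectors $e_1,\dots,e_n$ is an expression $A[e]\triangleq\sum_{a,b}A_{ab}\langle e_a,e_b\rangle$ with $A$ symmetric. Its rank is that of $A$. For matrices, $\langle Z,A\rangle=\operatorname{Tr}(ZA)$. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to real solvability of polynomial systems.

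## 2 Proof structures

### 2.1 Certificates and their complexity

For distinct $i,k\in\{\star,0,\dots,N\}$, define

$$
H_{i,k}\triangleq f_i-f_k-\langle g_k,x_i-x_k\rangle-\frac\mu2\|x_i-x_k\|^2-\frac{\|g_i-g_k-\mu(x_i-x_k)\|^2}{2(1-\mu)}.
$$

By the interpolation theorem [3], finitely many triples $(x_i,g_i,f_i)$ come from a function in $\mathcal F_{\mu,1}$ if and only if all $H_{i,k}\ge0$.

A *certificate of rate $\rho$* is a family $\lambda_{i,k}\ge0$ such that, after substituting the method,

$$
\rho\|z\|^2-\mathcal P=\sum_{i\ne k}\lambda_{i,k}H_{i,k}+R, \tag{Proof}
$$

where $R$ is a positive semidefinite quadratic form in $z,g_0,\dots,g_N$.

The **hypothesis complexity** $h(\lambda)$ is the number of positive multipliers. The **residual complexity** is $r(\lambda)\triangleq\operatorname{rank}R$, the least number of squared norms that sum to $R$. We write $h_\star(\rho)$ and $r_\star(\rho)$ for their minima over certificates of rate $\rho$.

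### 2.2 Universality

The certificates of a given rate form a spectrahedron, that is, the solution set of a linear matrix inequality. The main theorem is a converse.

Let $m\ge1$, and let $A_0,\dots,A_m$ be symmetric integer $n\times n$ matrices with $A_1,\dots,A_m\ne0$. Set

$$
A(y)\triangleq A_0+\sum_{j=1}^my_jA_j,\qquad \mathcal Y\triangleq\{y\in\mathbb R^m_+:A(y)\succeq0\}.
$$

Let $\mathcal L$ be the set of positions $\ell=(\ell_1,\ell_2)$ at which at least one of $A_0,\dots,A_m$ is nonzero.

**Theorem 1 (Universality of certificates).** *Assume $\mathcal Y\subseteq[0,1]^m$, and let $K_1,\dots,K_m$ be positive integers. In time polynomial in the bit size of $A$ and in $\sum_jK_j$, one can compute a rational method with horizon $N=O(n+|\mathcal L|+\sum_jK_j)$, integers $h_0\le2N$ and $r_0$, and a rational affine map $y\mapsto\lambda(y)$ with the following properties.*

1. *Some instance with $x_0\neq x_\star$ satisfies $\mathcal P=\rho_0\|x_0-x_\star\|^2$.*
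2. *The map is a bijection from $\mathcal Y$ onto the set of all certificates of rate $\rho_0$. Each $y_j$ is a fixed positive rational multiple of one multiplier.*
3. *For every $y\in\mathcal Y$,*

$$
h(\lambda(y))=h_0+2\sum_{j:\,y_j>0}K_j^2,\qquad r(\lambda(y))=r_0+\operatorname{rank}A(y).
$$

In particular, $\rho_0$ is the tight rate whenever $\mathcal Y\ne\emptyset$.

Any rational system of linear matrix inequalities and linear equations with a nonempty bounded solution set can be put in this form. Rescale the variables into the unit cube, stack the inequalities block-diagonally, write each equation as two opposite diagonal entries, and clear denominators.

## 3 Encoding a matrix inequality

We build a *block* of gradient queries that receives a vector $c$ and returns a vector $c^+$. Each $y\in\mathcal Y$ will give a proof that $\|c^+\|\le\|c\|$. A single equality case, the *reference configuration*, will exclude all other proofs.

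### 3.1 Clusters of queries

Define

$$
T_i\triangleq\frac{2g_i-(1+\mu)(x_i-x_\star)}{1-\mu},\qquad \varphi_i\triangleq\frac{4(f_i-f_\star)-(1+\mu)\|x_i-x_\star\|^2}{2(1-\mu)}.
$$

Expanding $H_{i,k}$ gives

$$
\frac{8H_{i,k}}{1-\mu}=\|x_i-x_k\|^2-\|T_i-T_k\|^2+4(\varphi_i-\varphi_k)-2\langle T_i+T_k,x_i-x_k\rangle. \tag{1}
$$

Fix a rational $\eta>0$. A *cluster* is a group of query points $x_i=\bar x+\eta u_i$ whose common center $\bar x$ is $x_0$ plus a multiple of $g_0$. We call $u_i$ the *inputs* and $v_i\triangleq T_i/\eta$ the *outputs*.

Differences of outputs do not involve $x_\star$. They are linear combinations of gradients, so a fixed-step method can use them in later inputs. Replacing each cluster gradient $g_i$ by $v_i$ is an invertible triangular change of variables. We therefore treat the outputs as independent variables in (Proof).

Multipliers inside a cluster are *balanced* if $\sum_k\lambda_{i,k}=\sum_k\lambda_{k,i}$ for every $i$. The terms $\varphi_i$ then cancel, and (1) gives

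$$
\sum_{i\neq k}\lambda_{i,k}H_{i,k}=\sum_{i<k}\Big(w_{ik}\big(\|u_i-u_k\|^2-\|v_i-v_k\|^2\big)+\chi_{ik}\langle v_i+v_k,u_i-u_k\rangle\Big), \tag{2}
$$

where

$$
w_{ik}=\tfrac{(1-\mu)\eta^2}{8}(\lambda_{i,k}+\lambda_{k,i}),\qquad \chi_{ik}=\tfrac{(1-\mu)\eta^2}{4}(\lambda_{k,i}-\lambda_{i,k}).
$$

We call $w_{ik}$ the *weight* of the pair.

### 3.2 Sources and gadgets

**Sources.** A source is a cluster with the two inputs $0$ and $c$. We identify it with the difference $s$ of its outputs, second minus first. The block has the sources

$$
\pi,\quad o,\quad o_1,\dots,o_n,\quad a',\quad a_\ell\ \ (\ell\in\mathcal L),\quad b_{j,i},\,b'_{j,i}\ \ (1\le j\le m,\ 1\le i\le K_j).
$$

Put $e_i\triangleq o_i-o$. The matrix $A(y)$ will act on these vectors.

In the reference configuration, $c$ and the sources other than $o_1,\dots,o_n$ are orthonormal, and $o_i=o$ for all $i$. Thus $e=0$. The outputs of each source are $0$ and $s$. We write $\|\cdot\|_\circ$ for a norm evaluated at the reference.

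**Gadgets.** A gadget $G$ of size $K\ge0$ is a cluster with left inputs $u_0,\dots,u_K$ and right inputs $u'_0,\dots,u'_K$, all linear in the sources. Its outputs are $v_i$ and $v'_k$. Its *tree* $\mathcal T_G$ consists of the $2K+1$ left–right pairs $(i,k)$ with $i=0$ or $k=0$. Each gadget has a rational base weight $\omega_G>0$ and a rational length $D_G\ge1/2$ such that

$$
\|u_i-u'_k\|_\circ=D_G\qquad\text{for all }i,k. \tag{3}
$$

The first two kinds of gadget are specified by vectors $p_1,\dots,p_K$ and $q_1,\dots,q_K$.

- For each $\ell\in\mathcal L$ there are two *entry gadgets* of size $1$, one for each sign, with
$$p_1=a_\ell\pm e_{\ell_1},\qquad q_1=a'\pm e_{\ell_2}.$$
- For each $j$ there is a *variable gadget* of size $K_j$, with
$$p_i=-\sum_{\ell}(A_j)_\ell\,a_\ell+b_{j,i}-b_{j,i+1},\qquad q_k=a'+b'_{j,k}-b'_{j,k+1}.$$
The indices $i+1$ and $k+1$ are taken cyclically in $\{1,\dots,K_j\}$.

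At the reference, the $p_i$ of a gadget are linearly independent, because $A_j\neq0$. So are the $q_k$. The two families are orthogonal to each other, to $o$ and to $c$.

Let $\hat p$ be the mean of $p_1,\dots,p_K$, and put $p_0=0$ and $\bar p=\hat p\,\|p_1\|_\circ^2/(2\|\hat p\|_\circ^2)$. At the reference, $p_1,\dots,p_K$ have equal norms and satisfy $p_i-\hat p\perp\hat p$. Hence $\|p_i-\bar p\|_\circ=\|\bar p\|_\circ$ for $0\le i\le K$. Define $q_0$ and $\bar q$ in the same way. With $\sigma=\|\bar p\|_\circ^2+\|\bar q\|_\circ^2$, set

$$
u_i=p_i-\bar p+\tfrac{\sigma-1}2\,o,\qquad u'_k=q_k-\bar q,\qquad D_G=\tfrac{\sigma+1}2 .
$$

Then (3) holds. Moreover, for arbitrary values of the sources,

$$
\|u_i-u'_k\|^2-\|u_i-u'_0\|^2-\|u_0-u'_k\|^2+\|u_0-u'_0\|^2=-2\langle p_i,q_k\rangle. \tag{4}
$$

These gadgets have base weight $\omega_G=B$, where $B\triangleq1+\sum_{j=0}^m\max_\ell|(A_j)_\ell|\ge2$.

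**Completing the squares.** Define

$$
F\triangleq-\sum_{\ell\in\mathcal L}\Big(\big((A_0)_\ell+B\big)\langle a_\ell,a'\rangle+B\langle e_{\ell_1},e_{\ell_2}\rangle\Big),\qquad \Psi\triangleq2F+B\sum_G\sum_{\mathcal T_G}\|u_i-u'_k\|^2,
$$

where $G$ ranges over the gadgets defined so far. The form $\Psi$ involves only the sources other than $\pi$. Let $M$ be twice the least integer exceeding the sum of the absolute entries of its matrix. A rational $LDL^\top$ factorization gives

$$
M\sum_{s\ne\pi}\|s\|^2-\Psi=\sum_t2\omega_t\|\zeta_t\|^2,
$$

with one linear combination $\zeta_t$ of sources for each source other than $\pi$. The eigenvalues of the left side lie in $[M/2,3M/2]$. Therefore so do the pivots $2\omega_t$, and the coefficient vector of each $\zeta_t$ has squared norm at most $3$.

For each $t$, put $\sigma_t=\|\zeta_t\|_\circ^2$ and add two gadgets of size $0$, with

$$
u_0=\zeta_t\pm\tfrac{\sigma_t-1}2\,\pi,\qquad u'_0=0,\qquad \omega_G=\omega_t,\qquad D_G=\tfrac{\sigma_t+1}2.
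$$

They also satisfy (3). Put $M_\pi=\sum_t\omega_t(\sigma_t-1)^2/2$, and $M_s=M$ for $s\ne\pi$. Summing now over all gadgets,

$$
\sum_sM_s\|s\|^2-\sum_G\omega_G\sum_{\mathcal T_G}\|u_i-u'_k\|^2=2F. \tag{5}
$$

**The returned vector.** Since $F=0$ at the reference, (3) and (5) give

$$
E\triangleq\sum_sM_s=\sum_G\omega_G|\mathcal T_G|D_G^2 .
$$

The block returns

$$
c^+\triangleq\frac1E\sum_G\omega_GD_G\sum_{\mathcal T_G}(v_i-v'_k).
$$

We complete the reference configuration by setting $v_i=D_Gc$ and $v'_k=0$ in each gadget. Then $c^+=c$.

At the reference, the outputs of each cluster are orthogonal to its inputs. Input and output distances agree on source pairs and on left–right pairs. We call these pairs *tight*. Two points on the same side of a gadget have distinct inputs and equal outputs.

### 3.3 The certificate identity

Choose a matrix $W\in\mathbb R^{K\times K}$ for each gadget of size $K$, and define left–right weights by

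$$
w_{ik}=W_{ik},\quad w_{i0}=\omega_G-\sum_kW_{ik},\quad w_{0k}=\omega_G-\sum_iW_{ik},\quad w_{00}=\omega_G+\sum_{i,k}W_{ik}, \tag{6}
$$

where $i,k\ge1$. These are exactly the arrays with the same row and column sums as the array equal to $\omega_G$ on $\mathcal T_G$ and to zero elsewhere. Set

$$
\Phi_W\triangleq F+\sum_G\sum_{i,k\ge1}W_{ik}\langle p_i,q_k\rangle,\qquad V_W\triangleq\sum_G\sum_{i,k\ge0}w_{ik}\|v_i-v'_k-D_Gc^+\|^2.
$$

Let $W(y)$ be the following choice. Both entry gadgets of $\ell$ receive $(A(y)_\ell+B)/2$. Variable gadget $j$ receives the constant matrix with entries $y_j/K_j^2$.

**Lemma 1 (Block identity).** *For every $W$,*

$$
\begin{aligned}
E\big(\|c\|^2-\|c^+\|^2\big)={}&\sum_sM_s\big(\|c\|^2-\|s\|^2\big)\\
&+\sum_G\sum_{i,k\ge0}w_{ik}\big(\|u_i-u'_k\|^2-\|v_i-v'_k\|^2\big)+2\Phi_W+V_W.
\end{aligned} \tag{7}
$$

*Moreover, $\Phi_{W(y)}=A(y)[e]$. For $y\in[0,1]^m$, all tree weights and all weights of entry gadgets are positive.*

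*Proof.* Equations (4)–(6) give

$$
2\Phi_W=\sum_sM_s\|s\|^2-\sum_G\sum_{i,k}w_{ik}\|u_i-u'_k\|^2.
$$

The prescribed row and column sums give $\sum_G\sum w_{ik}D_G(v_i-v'_k)=Ec^+$ and $\sum_G\sum w_{ik}D_G^2=E$. Hence

$$
V_W=\sum_G\sum_{i,k}w_{ik}\|v_i-v'_k\|^2-E\|c^+\|^2.
$$

These two formulas prove (7).

For $W=W(y)$, the two entry gadgets of $\ell$ contribute $(A(y)_\ell+B)(\langle a_\ell,a'\rangle+\langle e_{\ell_1},e_{\ell_2}\rangle)$ to $\Phi_W$. Variable gadget $j$ contributes $-y_j\sum_\ell(A_j)_\ell\langle a_\ell,a'\rangle$. Adding $F$ leaves $A(y)[e]$. Positivity follows from $|A(y)_\ell|\le B-1$ and $y_j\le1<B$. ∎

### 3.4 Rigidity

**Lemma 2 (No other multipliers).** *Let $\Sigma=\sum\lambda_{i,k}H_{i,k}$, where the multipliers are nonnegative, balanced, and supported on the tight pairs of a block. Suppose that*

$$
\mathcal N\triangleq E\big(\|c\|^2-\|c^+\|^2\big)-\Sigma
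$$

*has zero gradient with respect to every output at the reference. Then the multipliers are symmetric, and their weights are those of (7) with $W=W(y)$ for some $y\in\mathbb R_+^m$. In particular, $\mathcal N=2A(y)[e]+V_{W(y)}$.*

*Proof.* Write $\Sigma$ in the form (2). By balance, $\chi=0$ on sources. In each gadget, the left–right array $\chi$ has zero row and column sums.

*Gadget outputs.* Let $\deg(i)$ be the degree of the left point $i$ in $\mathcal T_G$. At the reference, the gradient of $\mathcal N$ with respect to $v_i$ is

$$
2D_G\Big(\sum_{k\ge0}w_{ik}-\omega_G\deg(i)\Big)c+\sum_{k\ge1}\chi_{ik}q_k .
$$

The vectors $c,q_1,\dots,q_K$ are linearly independent there. Thus $\chi=0$, and $w$ has the prescribed row sums. The gradients with respect to the $v'_k$ give the column sums. So $w$ has the form (6), with $W\ge0$.

*Sources.* Write the source weights as $M_s+\nu_s$. By (7),

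$$
\mathcal N=\sum_s\nu_s\big(\|s\|^2-\|c\|^2\big)+2\Phi_W+V_W .
$$

The part that depends on the sources is $\Theta\triangleq\sum_s\nu_s\|s\|^2+2\Phi_W$.

Use $e_i$ in place of $o_i$ as a coordinate. At the reference, $e=0$ and the other coordinates are orthonormal. The gradient of $\Theta$ vanishes there, so every monomial of $\Theta$ that contains a coordinate other than $e_1,\dots,e_n$ has coefficient zero. We read off these coefficients.

- The form $\Phi_W$ contains neither $o$ nor the square of a coordinate other than the $e_i$. The monomials $\langle o,e_i\rangle$ therefore give $\nu_{o_i}=0$. The squares then give $\nu_s=0$ for all remaining sources.
- The monomial $\langle a_\ell,e_{\ell_2}\rangle$ shows that the two entry gadgets of $\ell$ have the same value of $W$. Call it $\theta_\ell$.
- In variable gadget $j$, the monomials containing $b'_{j,k}$ give $\sum_i(W_{ik}-W_{i,k-1})p_i=0$, with $k-1$ taken cyclically. Since the $p_i$ are independent, each row of $W$ is constant. The monomials containing $b_{j,i}$ show likewise that each column is constant. Write the common entry as $y_j/K_j^2$, with $y_j\ge0$.
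- The monomial $\langle a_\ell,a'\rangle$ now gives $2\theta_\ell=A(y)_\ell+B$.

Hence $W=W(y)$. ∎

## 4 From blocks to convergence proofs

This section treats setting (C). Appendix B gives the changes for (SC).

### 4.1 The method

Fix integers $J,\Gamma\ge1$. Theorem 1 uses $J=\Gamma=1$, and Theorem 2 uses larger values. Let $U$ be an integer that exceeds, by at least $1$, the norm of every input and output at the reference. Set $\eta=1/(20\Gamma U)$.

The method runs $J$ copies of the block in series: $c^{(0)}=g_0$ and $c^{(t)}=(c^{(t-1)})^+$. Each copy queries its sources and then its gadgets. Number all clusters $k=1,2,\dots$, and give cluster $k$ the center $x_0-(k+3)g_0$. The last point is

$$
x_N=x_0-g_0+\tfrac14\big(c^{(J)}-g_0\big).
$$

Direct expansion gives

$$
\tfrac16\|z\|^2-(f_N-f_\star)=\tfrac12\big(H_{\star,0}+H_{0,N}+H_{\star,N}\big)+\tfrac18\big(\|g_0\|^2-\|c^{(J)}\|^2\big)+R_0, \tag{8}
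$$

where

$$
R_0\triangleq\tfrac16\big\|z-\tfrac32(g_0+g_N)\big\|^2+\tfrac18\big\|c^{(J)}-g_N\big\|^2.
$$

The next lemma turns a configuration of inputs and outputs into sampled data.

**Lemma 3 (Separated clusters).** *Let $g_0=c$ be a unit vector. Suppose that all inputs and outputs have norm at most $2\Gamma U$, that each cluster's outputs are orthogonal to its inputs, and that $c^{(J)}=\alpha c$ with $\alpha\ge1$. Then the remaining data can be chosen so that $\mathcal P/\|z\|^2=(5+\alpha)/36$ and:*

1. *Inside a cluster, $H_{i,k}$ has the sign of $\|u_i-u_k\|-\|v_i-v_k\|$.*
2. *Between a cluster point and any point outside its cluster, both inequalities hold strictly.*
3. *All inequalities among $\star,0,N$ hold, and $H_{0,\star},H_{N,\star}>0$.*

*Proof.* Take $x_\star=0$, $f_\star=0$ and $x_0=3c$, so that $x_N=(7+\alpha)c/4$. Both $x_0$ and $x_N$ have the form $tc$ with $t\ge2$. Give such a point the gradient $c$ and the value $t-\frac12$. These data come from a Huber function, and they give claim 3 and the stated ratio.

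Set $\varphi_i=0$ at all cluster points. Claim 1 follows from (1).

A point of cluster $k$ lies within $1/10$ of $-kc$ and has $\|T_i\|\le1/10$. Consider two points in different clusters, or a cluster point and $x_\star$. Their distance is some $D\ge4/5$, so the right side of (1) is at least $D^2-\frac1{25}-\frac25D>0$.

Finally, let $i$ be a cluster point, and let $k\in\{0,N\}$ with $x_k=tc$. Then

$$
H_{i,k}=H_{i,\star}-\langle c,x_i-g_i\rangle,\qquad H_{k,i}=H_{\star,i}+(t-1)\big(1-\langle c,g_i\rangle\big).
$$

Both $g_i=(x_i+T_i)/2$ and $x_i-g_i=(x_i-T_i)/2$ have negative inner product with $c$. So both expressions are positive. ∎

### 4.2 Proof of Theorem 1

Take $J=\Gamma=1$. The bounds on the horizon and the running time follow from the construction.

Apply Lemma 3 to the reference configuration, for which $\alpha=1$. All interpolation inequalities hold, and the ratio is $1/6$. This proves claim 1.

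*Each $y\in\mathcal Y$ gives a certificate.* Insert (7), with $W=W(y)$, into (8). Use (2) to convert weights into symmetric multipliers. This defines an injective rational affine map $y\mapsto\lambda(y)$, with residual

$$
R=R_0+\frac1{8E}\big(2A(y)[e]+V_{W(y)}\big). \tag{9}
$$

By Lemma 1, the multipliers are nonnegative and $R$ is positive semidefinite. Each non-tree multiplier of variable gadget $j$ is a positive rational multiple of $y_j$.

*There are no other certificates.* Let $\lambda$ be a certificate of rate $1/6$, and evaluate (Proof) at the reference data. The left side is zero, so every term on the right is zero. This has two consequences. First, $\lambda$ is supported on tight pairs and on $(\star,0),(\star,N),(0,N),(N,0)$. Second, $R$ attains its minimum at the reference, so its gradient vanishes there.

Matching the coefficients of the function values shows that $\lambda$ is balanced in each cluster, and that

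$$
\lambda_{\star,0}+\lambda_{\star,N}=1,\qquad \lambda_{0,N}-\lambda_{N,0}=\lambda_{\star,0}.
$$

At the reference, the gradients of $H_{\star,N}$, $H_{0,N}$ and $H_{N,0}$ with respect to $g_N$ are $c$, $-c$ and $0$. Thus $\lambda_{\star,N}=\lambda_{0,N}$. The four outer multipliers therefore contribute the combination in (8) plus $\theta Q$, for some scalar $\theta$, where

$$
Q\triangleq H_{\star,N}+H_{0,N}+2H_{N,0}-H_{\star,0}=\Big\langle g_N-g_0,\ z-\tfrac32(g_0+g_N)+\tfrac12(c^+-g_N)\Big\rangle.
$$

Let $\Sigma$ be $8E$ times the cluster part of $\sum\lambda_{i,k}H_{i,k}$, and define $\mathcal N$ as in Lemma 2. By (8),

$$
R=R_0-\theta Q+\frac{\mathcal N}{8E}.
$$

Both $R_0$ and $Q$ are built from products of linear forms that vanish at the reference, so their gradients vanish there. The same is then true of $\mathcal N$. Lemma 2 yields $y\ge0$ with $\mathcal N=2A(y)[e]+V_{W(y)}$.

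Setting $z$, $g_0$, $g_N$ and all gadget outputs to zero leaves $R=A(y)[e]/(4E)$. Hence $y\in\mathcal Y$.

Next set $e=0$, $v_i=D_G\xi$ and $v'_k=0$, for an arbitrary vector $\xi$. Then $c^+=\xi$ and $\mathcal N=0$. The three vectors

$$
z-\tfrac32(g_0+g_N),\qquad c^+-g_N,\qquad g_N-g_0
$$

can still be chosen independently. Since $R_0-\theta Q$ is affine in the third, its nonnegativity forces $\theta=0$. Thus $\lambda=\lambda(y)$, which proves claim 2.

*Complexities.* By Lemma 1, the only pairs whose activity depends on $y$ are the $K_j^2$ non-tree pairs of each variable gadget. They are active, in both directions, exactly when $y_j>0$. Apart from these, a gadget has at most as many active pairs as points, a source has at most one, and the outer step uses three hypotheses. This gives the formula for $h$, with $h_0\le2N$.

In (9), the forms $A(y)[e]$ and $R_0+V_{W(y)}/(8E)$ involve disjoint variables, so their ranks add. The tree weights are positive. Also, if $v_i-v'_k=D_Gc^+$ holds on the tree, it holds on all left–right pairs. So the kernel of the second form does not depend on $y$, and its rank is a constant $r_0$, computable by linear algebra. This proves claim 3. ∎

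## 5 Consequences for proof simplification

### 5.1 Hypothesis complexity

The procedures of [1] may relax the target rate, whereas Theorem 1 concerns the exact rate. We therefore need to quantify what is lost when a proof omits inequalities.

**Lemma 4 (Omitted pairs allow growth).** *There is an absolute constant $C$ with the following property. Let $Z\succeq0$ satisfy $\langle Z,A_0\rangle\le-1$. Let $\Lambda\ge2$ bound $n$, $m$, the $K_j$, and the absolute entries of $Z,A_0,\dots,A_m$. For each $j\ge1$ with $\langle Z,A_j\rangle>0$, mark one non-tree left–right pair of variable gadget $j$.*

*Then, for a unit vector $c$, the block has a configuration in which:*

- *all inputs and outputs have norm at most $U$, and each cluster's outputs are orthogonal to its inputs;*
- *on every unmarked pair within a cluster, the output distance is at most the input distance;*
- *$c^+=(1+\delta)c$ with $\Lambda^{-C}\le\delta\le1$.*

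The proof is in Appendix A. Running many blocks in series amplifies this small gain.

**Theorem 2 (Few inequalities are hard to find).** *Fix $\varepsilon\in(0,1)$ and any constant $\bar\rho\ge\rho_0$. Given a rational method with tight rate $\rho_0$ and a rational certificate of that rate, it is NP-hard to compute a number $h$ such that*

$$
h_\star(\bar\rho)\ \le\ h\ \le\ 2^{(\log N)^{1-\varepsilon}}\,h_\star(\rho_0).
$$

Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time procedure always finds a set of hypotheses that proves the relaxed rate and whose size is within this factor of the sparsest tight proof.

*Proof.* Consider a monotone formula of size $s$ that is an AND of clauses, where each clause is an OR of terms and each term is an AND of variables. We may assume that no gate is empty. Let $\mathrm{OPT}\ge1$ be the least number of true variables in a satisfying assignment. Dinur and Safra [16] proved that, for each fixed $\varepsilon'>0$, approximating $\mathrm{OPT}$ within $2^{(\log s)^{1-\varepsilon'}}$ is NP-hard.

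*Construction.* Introduce $y_j$ for each variable $j$ and $y_T$ for each occurrence $T$ of a term. Let $A(y)$ be diagonal, with entries

$$
1-y_j,\qquad 1-y_T,\qquad y_j-y_T\ \ (j\in T),\qquad \sum_{T\in\mathcal C}y_T-1\ \ (\mathcal C\text{ a clause}).
$$

Take $K_T=1$ and $K_j=K$. A block has $N_1=O(sK)$ points, so we can choose $K=O(s)$ with $2N_1+2s+3\le K^2$.

Take $\Lambda=O(s)$ large enough for Lemma 4 to apply to every $Z$ with entries in $\{0,1\}$. Build the method with $\Gamma=\lceil36\bar\rho\rceil$ and $J=2\lceil\Gamma\Lambda^C\rceil$. Its horizon and bit size are polynomial in $s$. We claim that

$$
\tfrac12JK^2\,\mathrm{OPT}\ \le\ h_\star(\bar\rho)\ \le\ h_\star(\rho_0)\ \le\ 3JK^2\,\mathrm{OPT}. \tag{10}
$$

*Upper bound.* A satisfying assignment, together with the truth values of its terms, is a point $y\in\mathcal Y$. Sum (7) over the $J$ blocks and insert the result into (8). For an optimal assignment, this certificate uses at most

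$$
3+J\big(2N_1+2s+2K^2\,\mathrm{OPT}\big)\le3JK^2\,\mathrm{OPT}
$$

hypotheses. The all-true assignment gives the certificate supplied with the input. Using the reference configuration in every block shows that $\rho_0$ is tight.

*Lower bound.* Take a certificate of rate $\bar\rho$. Call a pair *used* if at least one of its two multipliers is positive. Let $X_t$ be the set of formula variables whose gadget in block $t$ has all $K^2$ non-tree pairs used.

Suppose that $X_t$ is not a satisfying set. Then some clause $\mathcal C$ has, in each of its terms $T$, a variable $j(T)\notin X_t$. Let $Z$ be the diagonal $0/1$ matrix that selects the entry of $\mathcal C$ and the entries $y_{j(T)}-y_T$ for $T\in\mathcal C$. Then

$$
\langle Z,A(y)\rangle=-1+\sum_{T\in\mathcal C}y_{j(T)}.
$$

So Lemma 4 applies to block $t$, with only unused pairs marked.

Assume that this happens in at least $J/2$ blocks. Starting from a unit vector, use the configuration of Lemma 4 in those blocks until $\|c^{(t)}\|$ first reaches $\Gamma$. Use the reference configuration in all other blocks. In each block, scale the configuration by the norm of the incoming vector.

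Since $(1+\Lambda^{-C})^{J/2}\ge\Gamma$, the final norm $\alpha$ lies in $[\Gamma,2\Gamma]$. Lemma 3 gives data that satisfy both inequalities on every used pair and have $\mathcal P/\|z\|^2>\bar\rho$. This contradicts (Proof).

Hence more than $J/2$ of the sets $X_t$ are satisfying. Each accounts for at least $K^2\,\mathrm{OPT}$ hypotheses, which proves (10).

By (10), a number $h$ as in the theorem approximates $\mathrm{OPT}$ within $6\cdot2^{(\log N)^{1-\varepsilon}}$. For large $s$, this is at most $2^{(\log s)^{1-\varepsilon/2}}$. ∎

**Remark 1 (Larger hypothesis lists).** Theorem 2 still holds if proofs may also use any inequality between two sampled points that is valid on the function class. Examples are the descent lemma and the fitted-curvature inequalities of [1]. Indeed, the data in the lower bound are interpolable on each used pair, so they satisfy all such inequalities on that pair.

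### 5.2 Residual complexity

**Theorem 3 (Few squares are hard to find).** *Given a rational method and an integer $k$, deciding whether $r_\star(\rho_0)\le k$ is $\exists\mathbb R$-complete. For each fixed $\varepsilon\in(0,1)$, computing $r_\star(\rho_0)$ to additive error $N^{1-\varepsilon}$ is $\exists\mathbb R$-hard. Both hardness claims hold when $\rho_0$ is the tight rate and a rational certificate is supplied.*

Since every residual has rank at most $N+2$, the exponent of the additive error cannot be improved.

*Proof.* Membership holds because (Proof) is a polynomial system in the multipliers and the coefficients of $k$ squares.

Deciding whether integer polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete [17]. Homogenize such a system in $\xi$ with a variable $\xi_0$. Add the equation $\xi_0^2=\|\xi\|^2+\xi_+^2$, with a further variable $\xi_+$. The resulting quadratic forms $Q_i$ have a nonzero common real zero exactly when the original system is solvable.

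Introduce two more variables $\xi',\xi''$. Replace each $Q_i$ by $Q_i-\operatorname{Tr}(Q_i)\,\xi'^2$, and add the forms $\xi'^2-\xi''^2$ and $\xi'\xi''$. The last two force $\xi'=\xi''=0$, so solvability is unchanged. All forms now have trace zero. The spectrahedron

$$
\{X\succeq0:\ \operatorname{Tr}X=1,\ \langle Q_i,X\rangle=0\text{ for all }i\}
$$

therefore contains a rational multiple of the identity. It contains a rank-one matrix exactly when the system is solvable.

Encode it as in Section 2.2, with variables $(X_{ab}+1)/2$. The diagonal entries that encode equations vanish on $\mathcal Y$, so $\operatorname{rank}A(y)=\operatorname{rank}X$.

Apply Theorem 1 to the direct sum of $t$ copies of $A(y)$, with all $K_j=1$. Then $r_\star(\rho_0)=r_0+t$ in the solvable case, and $r_\star(\rho_0)\ge r_0+2t$ otherwise. The horizon is at most $t$ times a polynomial in the input size. A polynomially large $t$ therefore satisfies $t>2N^{1-\varepsilon}$. ∎

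### 5.3 Exact certificates

Universality also limits the conversion of numerical certificates into exact ones.

**Corollary 1 (Verification and arithmetic).**

1. *Deciding whether a rational method satisfies $\mathcal P\le\rho_0\|x_0-x_\star\|^2$ on the whole class is equivalent to exact semidefinite feasibility, under polynomial-time Turing reductions.*
2. *For every real algebraic number $\alpha$, there is a rational method with tight rate $\rho_0$ such that every certificate of that rate has a multiplier generating $\mathbb Q(\alpha)$. In particular, there may be no certificate expressible by radicals.*
3. *For every $k\ge1$, there is a rational method of bit size $k^{O(1)}$ with tight rate $\rho_0$ and exactly one certificate of that rate. This certificate is rational, and one multiplier needs $2^k-k^{O(1)}$ bits when written as a fraction.*

The proof is in Appendix C.

## 6 Conclusion

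For two standard performance criteria, the certificates of a tight bound for a fixed-step method can form any nonempty bounded rational spectrahedron, with sparsity and rank carried along. The search problems of [1] are therefore hard in the worst case. For hypothesis complexity, hardness survives constant relaxations of the rate and the addition of redundant two-point inequalities.

Efficient simplification with strong guarantees must therefore use properties of the method beyond the fixed-step form, unless $\mathrm P=\mathrm{NP}$. We leave open whether it is possible for gradient descent with arbitrary stepsizes. We also leave open the complexity of minimizing squares at a relaxed rate, and of deciding whether a single square suffices.

## Appendix A. Proof of Lemma 4

We perturb the reference configuration by a small $\epsilon>0$. The number of points, the coefficients of the inputs in terms of the sources, and the numbers $\omega_G$, $D_G$ and $E$ are all bounded by a fixed polynomial in $\Lambda$. Also, $D_G\ge1/2$ and $E\ge1$. Consequently, every constant hidden in $O(\cdot)$ below is at most a fixed power of $\Lambda$.

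**Sources.** Put $\tau_j=\langle Z,A_j\rangle$. We define a linear functional $\alpha$ on the formal span of the $a_\ell$ and $b_{j,i}$, and a linear functional $\beta$ on the formal span of $a'$ and the $b'_{j,k}$. Set

$$
\alpha(a_\ell)=-Z_\ell,\qquad\beta(a')=1.
$$

If $\tau_j\le0$, let both functionals vanish on the sources with index $j$. If $\tau_j>0$, let $(i_j,k_j)$ be the marked pair, and choose values such that

$$
\alpha(b_{j,i}-b_{j,i+1})=\tau_j\big(K_j\mathbf 1_{i=i_j}-1\big),\qquad \beta(b'_{j,k}-b'_{j,k+1})=K_j\mathbf 1_{k=k_j}-1.
$$

Each right side sums to zero around the cycle, so polynomially bounded values exist.

In variable gadget $j$, the product $\alpha(p_i)\beta(q_k)$ equals $\tau_j$ if $\tau_j\le0$. If $\tau_j>0$, it vanishes except at the marked pair.

Extend $\alpha$ and $\beta$ by zero. Choose the sources other than $o_1,\dots,o_n$ orthogonal to $c$, with Gram matrix

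$$
I+\epsilon(\alpha\beta^\top+\beta\alpha^\top).
$$

This matrix has unit diagonal and is positive definite for small $\epsilon$. Take vectors $\xi_i$ with Gram matrix $Z$, orthogonal to $c$ and to all these sources, and put

$$
o_i=\sqrt{1-\epsilon Z_{ii}}\;o+\sqrt\epsilon\,\xi_i .
$$

All sources are unit vectors, and their Gram matrix is within $O(\epsilon)$ of the reference one. The $e_i$ are orthogonal to $a'$ and to the $a_\ell$, and $\langle e_i,e_k\rangle=\epsilon Z_{ik}+O(\epsilon^2)$.

In an entry gadget, we thus have $\langle p_1,q_1\rangle=-\epsilon Z_\ell+\epsilon Z_\ell+O(\epsilon^2)$. Altogether,

$$
\langle p_i,q_k\rangle\le O(\epsilon^2)\ \text{ on unmarked pairs},\qquad F=\epsilon\langle Z,A_0\rangle+O(\epsilon^2). \tag{11}
$$

**Gadgets.** Let $D_{ik}=\|u_i-u'_k\|=D_G+O(\epsilon)$. Then

$$
2D_GD_{ik}=D_G^2+D_{ik}^2+O(\epsilon^2). \tag{12}
$$

By (4), (11) and (12), every unmarked left–right pair satisfies

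$$
0\le D_{i0}+D_{0k}-D_{00}\le D_{ik}+O(\epsilon^2).
$$

We can therefore choose a common factor $\vartheta=1-O(\epsilon^2)$ such that the outputs

$$
v_i=\vartheta D_{i0}\,c,\qquad v'_k=\vartheta(D_{00}-D_{0k})\,c
$$

satisfy $\|v_i-v'_k\|\le D_{ik}$ on all these pairs.

Two outputs on the same side differ by $O(\epsilon)$. The corresponding inputs are at distance at least $1-O(\epsilon)$, because at the reference they differ by a nonzero integer combination of orthonormal vectors. So these pairs also satisfy the required inequality. The orthogonality conditions hold by construction, and the norm bounds hold for small $\epsilon$.

**The gain.** On tree pairs, $v_i-v'_k=\vartheta D_{ik}c$. Since all sources are unit vectors, (5) gives $\sum_G\omega_G\sum_{\mathcal T_G}D_{ik}^2=E-2F$. By (12) and (11),

$$
c^+=\frac\vartheta E\big(E-F+O(\epsilon^2)\big)c=\Big(1-\frac{\epsilon\langle Z,A_0\rangle}E+O(\epsilon^2)\Big)c .
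$$

Take $\epsilon=\Lambda^{-C'}$ for a sufficiently large absolute constant $C'$. Then $\epsilon/(2E)\le\delta\le1$, which proves the lemma. ∎

## Appendix B. The strongly convex setting

Section 3 and Lemma 4 apply for every $\mu$. It remains to replace the outer identity (8), Lemma 3, and the identification of the outer multipliers.

**The outer identity.** Put

$$
r=\gamma-1,\qquad\beta=\frac{\gamma(\gamma(1+\mu)-2)}{1-\mu}>0,\qquad\kappa=\frac{\beta r}{2+2\beta},\qquad b=z-g_0,\qquad\Delta=c^{(J)}-g_0.
$$

Give cluster $k$ the center $x_0+(k+3)g_0$, and let $x_N=x_0-\gamma g_0-\kappa\Delta$. Then

$$
x_N-x_\star=-rz+\gamma b-\kappa\Delta,\qquad H_{0,\star}+H_{\star,0}=\langle z,b\rangle-\frac{\|b\|^2}{1-\mu}.
$$

Expanding gives

$$
r^2\|z\|^2-\|x_N-x_\star\|^2=2r\gamma\,(H_{0,\star}+H_{\star,0})+r\kappa\big(\|g_0\|^2-\|c^{(J)}\|^2\big)+R_0,
$$

where now

$$
R_0=\beta\|b\|^2+2\kappa\langle b,\Delta\rangle+\kappa(r-\kappa)\|\Delta\|^2.
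$$

This form in $(b,\Delta)$ has determinant $\kappa\beta r/2>0$, so it is positive definite.

**Separated clusters.** Under the assumptions of Lemma 3, take $x_\star=0$, $f_\star=0$, $x_0=c$ and $f_0=1/2$. Then $T_0=c$, $\varphi_0=1/2$, and $H_{0,\star}=H_{\star,0}=0$. Also, $x_N=-tc$ with $t=r+\kappa(\alpha-1)>0$, so $\mathcal P/\|z\|^2=t^2$.

Set $T_N=0$, and set $\varphi=0$ at $x_N$ and at all cluster points. Inside clusters, the inequalities behave as in Lemma 3. For the other pairs, the right side of (1) is positive:

- It equals $t^2$ for $(N,\star)$, $(\star,N)$ and $(0,N)$, and it equals $t^2+4t$ for $(N,0)$.
- Between a cluster point and another cluster, $x_\star$ or $x_N$, it is at least $D^2-\frac1{25}-\frac25D$, where the distance satisfies $D\ge\frac45$.
- Between a cluster point and $x_0$, it is at least $D^2-1.21-2-2.2D$, where $D\ge3.9$.

**Outer multipliers.** Take $J=1$. A certificate of rate $r^2$ is supported on tight pairs and on $\{0,\star\}$. Matching function values gives balance in the clusters and $\lambda_{0,\star}=\lambda_{\star,0}=2r\gamma+\theta$ for some $\theta$. With $\Sigma$ equal to $E/(r\kappa)$ times the cluster part of the certificate,

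$$
R=R_0-\theta(H_{0,\star}+H_{\star,0})+\frac{r\kappa}E\,\mathcal N .
$$

At the reference, the gradient with respect to $z$ is $-\theta c$. Hence $\theta=0$, and Lemma 2 applies to $\mathcal N$.

The rest of the proof of Theorem 1 is unchanged. In Theorem 2, choose $\Gamma$ such that $(r+\kappa(\Gamma-1))^2>\bar\rho$. The proofs of Theorem 3 and Corollary 1 need no change.

## Appendix C. Proof of Corollary 1

**Claim 1.** By interpolation and homogeneity, the bound fails exactly when there are function values and a positive semidefinite Gram matrix with all $H_{i,k}\ge0$ and $\mathcal P-\rho_0\|z\|^2\ge1$. This is a semidefinite feasibility problem.

Conversely, consider a rational inequality $S_0+\sum_j\xi_jS_j\succeq0$. If it is feasible, it has a solution of norm at most $2^{2^k}$, where $k$ is polynomial in its bit size [20]. It is therefore feasible exactly when the system

$$
t_kS_0+\sum_j\xi_jS_j\succeq0,\qquad\begin{pmatrix}1&t_{i-1}\\t_{i-1}&t_i\end{pmatrix}\succeq0\quad(1\le i\le k),\qquad t_0=\tfrac12,
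$$

has a solution with $|\xi_j|\le1$ and $0\le t_i\le1$. After rescaling, write this system as $\tilde A(y)\succeq0$ with $y\in[0,1]^m$ and integer coefficients. Apply Theorem 1 to

$$
A(y)=\tilde A(y)\oplus\operatorname{diag}(1-y_j).
$$

If $\mathcal Y\neq\emptyset$, the bound has a certificate and so is true.

If $\mathcal Y=\emptyset$, compactness and the minimax theorem give $\tilde Z\succeq0$ with $\langle\tilde Z,\tilde A(y)\rangle\le-1$ on the cube. Put

$$
Z=\tilde Z\oplus\operatorname{diag}\big(\max\{\langle\tilde Z,\tilde A_j\rangle,0\}\big).
$$

Then $\langle Z,A_0\rangle\le-1$, and $\langle Z,A_j\rangle\le0$ for all $j\ge1$. Lemma 4 applies with no marked pair. Lemma 3 and interpolation then give a function that violates the bound.

**Claim 2.** A rational affine change does not alter $\mathbb Q(\alpha)$. So assume that $\alpha\in(0,1)$ is the only root in $[0,1]$ of its minimal polynomial. A primitive of that polynomial, with a suitable sign, is a rational polynomial $P(t)=\sum_{i=0}^{2k}P_it^i$ whose unique minimizer on $[0,1]$ is $\alpha$.

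We use two classical facts [23].

- Numbers $m_0=1,m_1,\dots,m_{2k}$ are the moments of a probability measure on $[0,1]$ exactly when $(m_{i+j})_{i,j=0}^k\succeq0$ and $(m_{i+j+1}-m_{i+j+2})_{i,j=0}^{k-1}\succeq0$.
- A polynomial of degree at most $2k$ is nonnegative on $[0,1]$ exactly when it equals $\sigma_0+t(1-t)\sigma_1$, for sums of squares $\sigma_0$ and $\sigma_1$ of degrees at most $2k$ and $2k-2$.

Take as variables the moments and positive semidefinite Gram matrices of $\sigma_0$ and $\sigma_1$. Impose the two moment conditions and the identity

$$
P(t)-\sum_iP_im_i=\sigma_0(t)+t(1-t)\sigma_1(t).
$$

The identity says that $P$ is everywhere at least its mean. This forces the measure to be the point mass at $\alpha$, and that choice is feasible. So $m_1=\alpha$ at every solution.

Integrating the identity over $[0,1]$ pairs each Gram matrix with a fixed positive definite matrix. This shows that the solution set is bounded. Theorem 1 now gives the claim.

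**Claim 3.** We use repeated squaring, as in [19, 20]. Put $y_0=1/2$. For $1\le i\le k$, require

$$
X_i=\begin{pmatrix}1&y_{i-1}\\y_{i-1}&y_i\end{pmatrix}\succeq0,\qquad Y_i=\begin{pmatrix}\alpha_i&-\beta_i\\-\beta_i&\tau_i\end{pmatrix}\succeq0.
$$

Require also

$$
\tau_k=1,\qquad\tau_{i-1}=2\beta_i\ \ (2\le i\le k),\qquad\sum_i\alpha_i-\beta_1+y_k=0.
$$

These equations give $\sum_i\langle X_i,Y_i\rangle=0$, so $X_iY_i=0$ for every $i$. All $y_i$ are positive, since $y_i\ge y_{i-1}^2$. Descending induction from $\tau_k=1$ now gives

$$
\tau_i>0,\qquad\beta_i=\tau_iy_{i-1},\qquad\alpha_i=\beta_iy_{i-1},\qquad y_i=y_{i-1}^2.
$$

These formulas define a feasible point, so it is the only one. It is rational, lies in the unit cube, and has $y_k=2^{-2^k}$. By Theorem 1, the certificate is unique, and one of its multipliers equals $2^{-2^k}$ times a positive rational of bit size $k^{O(1)}$. ∎
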